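# The Maximum Coding Rate of Noncoherent Rayleigh and Rician Fading Channels under Optimal Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest code that can be transmitted without *a priori* channel state information over any Gaussian fading channel with $n$ complex outputs, average received energy $n\rho$, and Rician factor $\kappa$. For Rayleigh fading and error probability $\epsilon\le1/3$, we determine the logarithm of its size to within $\frac52\log(1+n\rho)+\log(1/\epsilon)+3$ nats, for all $n$ and $\rho$. For fixed $\rho$ and $\epsilon<1/2$, we determine it to within $O(\log n)$, uniformly in $\kappa$. To this accuracy, it is optimal to feed the line-of-sight path separately and to divide the remaining energy equally among $m$ independently fading paths. For fixed finite $\kappa$, the best $m$ has order $(n/\log n)^{2/3}$ and the backoff from $n\log(1+\rho)$ has order $n^{2/3}(\log n)^{1/3}$; we find both constants. For sufficiently small fixed $\epsilon$, we also find the asymptotically optimal number of branches of the single-antenna Rician block-fading channel under a per-block power constraint.

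## I. Introduction

A short packet that must cross a fading channel reliably has to be spread over many independently fading branches. If the receiver has no *a priori* channel state information (CSI), each branch also adds a coefficient that must be learned from the packet itself. Östman, Durisi, and Ström [1] bounded the maximum coding rate of the single-antenna Rician block-fading channel, and found numerically that the two effects balance at an intermediate number of branches.

This raises two questions. Where does the balance lie? And how much can be gained by collecting diversity differently, with more antennas, another hopping pattern, or another fading correlation? We answer the first by a uniform expansion of the bounds in [1], and the second by optimizing jointly over the code and the Gaussian fading channel.

*Relevant prior art:* For the complex AWGN channel, the maximum coding rate $R^*$ at blocklength $n$, SNR $\rho$, and error probability $\epsilon$ satisfies [2]

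$$nR^*=n\log(1+\rho)-\sqrt{\frac{n\rho(2+\rho)}{(1+\rho)^2}}\,Q^{-1}(\epsilon)+O(\log n).\tag{1}$$

For fading channels without CSI, the best coherence interval and the best number of transmit antennas were computed numerically in [3] and [4]. Expansions are known for quasi-static channels with a fixed number of antennas [5], and for Rayleigh block-fading channels with a fixed coherence interval at high SNR [6], [7]. In these expansions, either the diversity or the number of symbols per unknown coefficient stays fixed. At the optimum, both diverge.

The closest earlier result is due to Yang, Durisi, and Polyanskiy [8]. For i.i.d. Rayleigh block fading with received energy $E$ and *unlimited* blocklength, they proved that the log code size falls short of $E$ by $(1+o(1))(\frac32EQ^{-1}(\epsilon))^{2/3}(\log E)^{1/3}$. Their converse adapts the method of Abbe, Huang, and Telatar [9] for minimizing the outage probability of a multiple-input single-output (MISO) channel. Optimal diversity at unlimited bandwidth was studied earlier by Kennedy [10]. In that regime the spectral efficiency is zero, and the output can be tested against pure noise. At positive spectral efficiency, one is led instead to an extremal problem for a ratio of quadratic forms, under both a trace and a determinant constraint.

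*Contributions:* We prove the following results.

- For Rayleigh fading and $\epsilon\le1/3$, Theorem 1 gives $nR^*$ in terms of a beta quantile, with an explicit logarithmic error, at every blocklength, SNR, and limit $d$ on the diversity. Its converse covers all Doppler spectra, delay profiles, antenna correlations, and space-time codes. It is attained by unitary space-time modulation (USTM) [11] on the quasi-static MISO channel with $d$ antennas.
- For fixed $\rho$ and $\epsilon<1/2$, Theorem 2 gives $nR^*$ to within $O(\log n)$, uniformly in the Rician factor. Its achievability part uses a separately fed line-of-sight (LOS) path.
- For fixed $\kappa<\infty$, the backoff of order $\sqrt n$ in (1) becomes
$$(1+o(1))\left(\frac{3n\rho\,Q^{-1}(\epsilon)}{2(1+\kappa)(1+\rho)}\right)^{2/3}(\log n)^{1/3}$$
(Corollary 1). For $\kappa=0$, i.i.d. channels with any fixed number of receive antennas attain it (Corollary 2).
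- Theorem 3 expands the maximum coding rate of the channel in [1], uniformly in the number and the length of the blocks. For $\epsilon$ below an explicit threshold, it yields the asymptotically optimal number of branches.

*Notation:* Logarithms are natural. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $z=Q^{-1}(\epsilon)=-\Phi^{-1}(\epsilon)$. The variables $N$, $X$, and $G_k$ are standard normal, unit exponential, and $\mathrm{Gamma}(k,1)$, each independent of everything else. The $\epsilon$-quantile of $T$ is $\min\{t:\Pr[T\le t]\ge\epsilon\}$. Weak convergence is written $\Rightarrow$.

## II. System Model

We consider channels of the form

$$\mathbf Y=\mathbb H\mathbf x+\mathbf W\in\mathbb C^n.$$

Here $\mathbf W\sim\mathcal{CN}(0,I_n)$, the dimension of $\mathbf x$ is arbitrary, and $\mathbb H$ is independent of $\mathbf W$. The entries of $\mathbb H$ are jointly proper Gaussian with arbitrary mean and covariance. The transmitter and the receiver know only the law of $\mathbb H$. Thus $n$ counts all received samples across time, frequency, and antennas.

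Each codeword induces an output law $\mathcal{CN}(\mu,I+K)$, and nothing else about the channel affects the error probability. Put

$$E=n\rho,\qquad E_0=\frac{\kappa E}{1+\kappa},\qquad E_1=\frac{E}{1+\kappa},\qquad \kappa\in[0,\infty].$$

**Definition 1.** An $(n,M,\epsilon,\rho,\kappa)$-code consists of:

- $M$ laws $\mathcal{CN}(\mu_j,I+K_j)$ on $\mathbb C^n$, with $K_j\succeq0$, whose received LOS and scattered energies satisfy
$$\|\mu_j\|^2\le E_0,\qquad \operatorname{tr}K_j\le E_1;\tag{2}$$
- a decoder whose average error probability is at most $\epsilon$.

We let $R^*$ be the largest value of $n^{-1}\log M$ among such codes. For $\kappa=0$, we write $R_d^*$ for the same quantity under the additional constraint $\operatorname{rank}K_j\le d$.

The rate $R^*$ bounds that of every Gaussian fading channel whose codewords satisfy (2), including the channel in [1]. Conversely, every code in Definition 1 is a code for the channel

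$$\mathbf Y=\mathbf x_0+\mathsf X\mathbf H+\mathbf W,\qquad \mathbf H\sim\mathcal{CN}(0,I_n),$$

which has one nonfading path and $n$ Rayleigh paths. Likewise, $R_d^*$ is exactly the maximum coding rate of the quasi-static i.i.d. Rayleigh MISO channel with $d$ antennas and $\|\mathsf X\|_F^2\le n\rho$.

## III. Finite-Blocklength Bounds on $R^*$

### A. Auxiliary Results

The *profile* $\omega=(\sigma_i,b_i)_{i=1}^n$ of $\mathcal{CN}(\mu,\Sigma)$ lists the eigenvalues $\sigma_i\ge1$ of $\Sigma=I+K$ and the squared magnitudes $b_i$ of the coordinates of $\mu$ in an eigenbasis. For $\mathbf Z\sim\mathcal{CN}(0,I_n)$, let

$$T_\omega=\frac{\sum_i|\sqrt{b_i}+\sqrt{\sigma_i}Z_i|^2}{\|\mathbf Z\|^2},\qquad J_\epsilon(\omega)=n\log t_\omega(\epsilon)-\sum_i\log\sigma_i,$$

where $t_\omega(\epsilon)$ is the $\epsilon$-quantile of $T_\omega$. If $\mathbf Y\sim\mathcal{CN}(\mu,\Sigma)$, then $T_\omega$ has the law of $\|\mathbf Y\|^2/[(\mathbf Y-\mu)^H\Sigma^{-1}(\mathbf Y-\mu)]$.

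Either $T_\omega$ is constant and $J_\epsilon(\omega)=0$, or $T_\omega$ has no atoms and its support is an interval. Hence the quantile is unique, and $J_\epsilon$ is continuous in $\omega$.

The *flat profile* $\omega_m$ has $\sigma_1=\dots=\sigma_m=1+E_1/m$, all other eigenvalues equal to $1$, and $b_n=E_0$. We require $m<n$ unless $E_0=0$.

For $q>0$, put $a_i=\sigma_i-q$ and

$$S=\sum_iS_i,\qquad S_i=b_i+2\sqrt{b_i\sigma_i}\operatorname{Re}Z_i+a_i|Z_i|^2.$$

Then $F:=\Pr[S\le0]=\Pr[T_\omega\le q]$, and the variance of $S$ is $w^2=\sum_i(a_i^2+2b_i\sigma_i)$. For imaginary $s$,

$$\mathbb E e^{-sS}=\prod_i\frac1{1+sa_i}\exp\left(-b_i\frac{s(1-qs)}{1+sa_i}\right).\tag{3}$$

Let $f$ be the density of $S$. Let $f_a$, $f_{a,a'}$, and so on be the densities obtained by adding independent terms $aX$, $a'X'$, and so on. Multiplying (3) by $s$ differentiates the density, and dividing it by $1+sa$ adds $aX$. As in [9], this gives

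$$\frac{\partial F}{\partial\sigma_i}=-f_{a_i}(0)\quad(b_i=0),\qquad f_a-f_{a'}=(a'-a)f'_{a,a'},\qquad f=f_a+af_a'.\tag{4}$$

We shall use the following known facts.

- **(F1)** Noncentral chi-square densities with two degrees of freedom are log-concave [12]. Log-concavity is preserved by convolution and passes to the distribution function. In particular, $S$ is log-concave.
- **(F2)** If $V$ has log-concave density $g$ and standard deviation $w$, then $\Pr[V\le\mathbb EV]\ge1/e$ and $g\le1/w$ [13]. Moreover, $g(x)\ge\min\{\Pr[V\le x],\Pr[V>x]\}/(\sqrt3w)$ [14].
- **(F3)** If log-concave laws converge weakly to a nondegenerate Gaussian law, their densities converge pointwise [15].
- **(F4)** The median of a convex function of a Gaussian vector does not exceed its mean [16].

### B. A Lower Bound on $R^*$

For $\kappa=0$, the following bound uses USTM and the angle decoder of [5].

**Lemma 1.** Let $0<\delta<\epsilon$, $t=t_{\omega_m}(\epsilon-\delta)$, and $J=J_{\epsilon-\delta}(\omega_m)$. There is a code with error probability at most $\epsilon$ whose codewords all have profile $\omega_m$, and whose size satisfies $M\ge\delta e^J$ if $E_0=0$ and $M\ge\delta e^J/t$ otherwise.

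*Proof:* Rotate the law with profile $\omega_m$ by independent Haar unitary matrices. Declare message $j$ if it is the only one with

$$\|\mathbf y\|^2\ge t\,(\mathbf y-\mu_j)^H\Sigma_j^{-1}(\mathbf y-\mu_j).$$

The transmitted message fails this test with probability at most $\epsilon-\delta$. In the eigenbasis of any other codeword, the output has a uniformly distributed direction.

If $E_0=0$, the acceptance region is a cone. A wrong message therefore passes with probability at most

$$\mathbb E\exp\Big(\sum_i(1-t/\sigma_i)|Z_i|^2\Big)=\prod_i\frac{\sigma_i}t=e^{-J}.$$

If $E_0>0$, the region lies in the cone $|y_n|^2\ge\sum_{i<n}(t/\sigma_i-1)|y_i|^2$. Since $\Pr[|Z_n|^2\ge u]\le e^{-u}$ for all real $u$, this cone has probability at most $\prod_{i<n}(\sigma_i/t)=te^{-J}$. The union bound completes the proof. ∎

### C. An Upper Bound on $R^*$

The next bound is a relaxation of the min-max converse [2]. Its auxiliary measure is Shtarkov's maximized likelihood [17] over white Gaussian laws.

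**Lemma 2.** Suppose that every codeword of an $(n,M,\epsilon,\rho,\kappa)$-code has $J_{\epsilon+\delta}(\omega)\le\gamma$, where $0<\delta<1-\epsilon$. Then

$$M\le\Big(1+\sqrt{E_1/(2\pi)}\Big)e^\gamma/\delta.$$

*Proof:* Let $q_j=(e^\gamma\det\Sigma_j)^{1/n}$. Under message $j$, the set

$$\mathcal A_j=\{\mathbf y:\|\mathbf y\|^2\le q_j(\mathbf y-\mu_j)^H\Sigma_j^{-1}(\mathbf y-\mu_j)\}$$

has probability at least $\epsilon+\delta$. On $\mathcal A_j$, the output density is at most $e^\gamma\phi_{q_j}$, where $\phi_q$ is the $\mathcal{CN}(0,qI)$ density. By the arithmetic-geometric mean inequality, all $q_j$ lie in an interval $[q_-,q_+]$ with $q_+/q_-=1+E_1/n$.

Intersecting each $\mathcal A_j$ with the decoding region of message $j$ and summing, we obtain

$$M\delta\le e^\gamma\int\max_{q\in[q_-,q_+]}\phi_q(\mathbf y)\,d\mathbf y=e^\gamma\left(1+\frac{n^ne^{-n}}{\Gamma(n)}\log\Big(1+\frac{E_1}n\Big)\right).$$

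For the equality, split the integral according to whether $\|\mathbf y\|^2/n$ is below, in, or above $[q_-,q_+]$. The two outer pieces add to one. Finally, use $n^ne^{-n}/\Gamma(n)\le\sqrt{n/(2\pi)}$ and $\log(1+x)\le\sqrt x$. ∎

It remains to show that flat profiles nearly maximize $J_\epsilon$.

## IV. Rayleigh Fading

Let $\kappa=0$. Let $\beta_m(\epsilon)$ be the $\epsilon$-quantile of the $\mathrm{Beta}(m,n-m)$ distribution, with $\beta_n=1$. Then

$$J_\epsilon(\omega_m)=n\log\Big(1+\frac Em\beta_m(\epsilon)\Big)-m\log\Big(1+\frac Em\Big).\tag{5}$$

The first term measures the energy that $m$ branches deliver with probability $1-\epsilon$. The second is the cost of not knowing them. Define

$$B_d(\epsilon)=\max\Big\{0,\ \max_{1\le m\le d}J_\epsilon(\omega_m)\Big\}.$$

### A. The Extremal Profile

**Lemma 3.** Let $0<\epsilon<1/e$. If $\omega$ satisfies (2) with $\kappa=0$ and has at most $d$ eigenvalues larger than $1$, then

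$$J_\epsilon(\omega)\le B_d(\epsilon)+\log(1+E).$$

*Proof:* Put $q=t_\omega(\epsilon)$ and $L=\sum_i\log\sigma_i$. We may assume $J_\epsilon(\omega)>0$, that is, $q>e^{L/n}$. Keep $q$ fixed and minimize $F$ over the compact set

$$\mathcal K=\Big\{\sigma:\ \sigma_i\ge1,\ \ \sigma_i=1\text{ for }i>d,\ \ \sum_i(\sigma_i-1)\le E,\ \ \sum_i\log\sigma_i\le L\Big\}.$$

The minimum is at most $\epsilon$.

*Step 1: Two levels.* We show that some minimizer has at most one entry strictly between $1$ and its largest entry. Vectors with this property form a closed set. At each point of $\mathcal K$, some $a_i$ is at most $e^{L/n}-q<0$. The density of $S$ is thus uniformly bounded, and $\Pr[S+\eta N\le0]\to F$ uniformly as $\eta\downarrow0$. It suffices to prove the property for every minimizer of $\Pr[S+\eta N\le0]$.

Fix such a minimizer. In this step, $f$ denotes the density of $S+\eta N$; the rules (4) still apply.

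Suppose that the entries larger than $1$ take at least two values. On these coordinates, the gradients of the two sum constraints are linearly independent. By the Kuhn–Tucker conditions and (4), there are $\alpha,\nu\ge0$ such that all these entries are zeros of

$$\Lambda(s)=s\psi(s)-\alpha s-\nu,\qquad \psi(s)=f_{s-q}(0).$$

By (4), with $a=s-q$,

$$\Lambda'(s)=f_{a,a}(0)-qf'_{a,a}(0)-\alpha=\mathbb E\,u(aG_2)=:k(a),$$

where $u(x)=h(-x)-\alpha$ and $h=f-qf'$.

Say that a function $v$ has *property P* if $x_1<x_2<x_3$, $v(x_1)\ge0$, and $v(x_3)\ge0$ imply $v(x_2)>0$. We show that $u$ and $k$ have this property by a variation-diminishing argument, in the spirit of [18].

The function $h'$ is obtained by convolving a quadratic polynomial times a Gaussian density with the laws of the $a_iX$. Such a convolution cannot add sign changes: apply Rolle's theorem to $g=ae^{-x/a}(e^{x/a}g_a)'$, where $g_a$ is the convolution of $g$ with the law of $aX$. So $h'$ changes sign at most twice. Also, $h$ is analytic, nonconstant, and zero at $\pm\infty$. Since $\alpha\ge0$, a violation of P by $u$ would force $h'$ to take the signs $+,-,+,-$. Thus $u$ has property P.

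Now let $x_1<x_2<x_3$ with $k(x_1),k(x_3)\ge0$. By reflection, assume $x_2\ge0$. Since $k(x_3)\ge0$, the set $\{y>0:u(y)>0\}$ is a nonempty interval $(y_-,y_+)$. If $x_1\le0$, then $u$ is nonnegative at some point $y\le0$, so $y_-=0$. If $x_2=0$, that point can be taken negative, and $k(0)=u(0)>0$.

For $x_2>0$, consider

$$\chi(y)=e^{-y/x_2}-c_1e^{-y/x_1}-c_3e^{-y/x_3}.$$

Omit the $c_1$ term if $y_-=0$ and the $c_3$ term if $y_+=\infty$. Choose the remaining coefficients so that $\chi$ vanishes at those endpoints $y_\pm$ that lie in $(0,\infty)$. These coefficients are positive, so $e^{y/x_2}\chi(y)$ is concave and $\chi$ has the same sign as $u$ on $(0,\infty)$. Therefore

$$0<\int_0^\infty y\,u(y)\chi(y)\,dy=x_2^2k(x_2)-c_1x_1^2k(x_1)-c_3x_3^2k(x_3).$$

Hence $k$, and with it $\Lambda'$, has property P.

Since $\Lambda(0)=-\nu\le0$, the derivative $\Lambda'$ is nonnegative somewhere between $0$ and any positive zero of $\Lambda$. It also vanishes between any two zeros. By P, there are exactly two positive zeros $s_1<s_2$, and $\Lambda'(s_1)>0$.

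Suppose that $\sigma_i=\sigma_j=s_1$ with $i\ne j$. The direction that raises $\sigma_i$ and lowers $\sigma_j$ equally is tangent to both constraints. In this direction, the second derivative of the Lagrangian is

$$-2\psi'(s_1)-2\nu/s_1^2=-2\Lambda'(s_1)/s_1<0.$$

This contradicts the second-order necessary condition for a minimum. So $s_1$ occurs only once.

*Step 2: Removing the intermediate level.* Take the minimizer from Step 1. It has $m\ge1$ entries $1+\lambda$, at most one entry $1+\lambda'$ with $0<\lambda'<\lambda$, and all other entries equal to $1$. Let $E'\le E$ be its energy. We show that equal allocation of $E'$ to $m$ or $m+1$ coordinates also has $F\le\epsilon$. This is immediate if there is no intermediate entry.

Otherwise, $m+1\le d$. Vary $\lambda'$ over $[0,E'/(m+1)]$ with $m\lambda+\lambda'=E'$. The mean of $S$ does not change. It is positive by (F2), since $F<1/e$ at the minimizer. If $m+1=n$, the right endpoint has $F=0$.

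Assume $m+1<n$, and put $a=1+\lambda-q>0$, $a'=1+\lambda'-q$, and $a_0=1-q<0$. By (4),

$$\frac{dF}{d\lambda'}=-(a-a')g'(0),\qquad g=f_{a,a'}.\tag{6}$$

The density $g$ is positive, log-concave, and continuously differentiable. It belongs to a weighted sum of $n+2$ exponential variables, whose weights we denote by $\theta_i$.

Let $g_i$ be the density after a further term $\theta_iX$ is added. Size-biasing gives $xg(x)=\sum_i\theta_ig_i(x)$, and (4) gives $\theta_ig_i'=g-g_i$. Hence

$$g+xg'=\sum_i\theta_ig_i'=\sum_i(g-g_i).$$

Evaluating these identities, and the derivative of the last one, at $0$ yields

$$\sum_i\theta_i^2g_i'(0)=g(0)\sum_i\theta_i,\qquad \sum_i\theta_ig_i'(0)=g(0),\qquad \sum_ig_i'(0)=ng'(0).$$

Combine them to compute $\sum_i(\theta_i-a)(\theta_i-a')g_i'(0)$. Only the weights equal to $a_0$ contribute, so

$$(n-m-1)\lambda\lambda'\,\mathbb E\,g'\big((q-1)X\big)=g(0)\,\mathbb ES+naa'g'(0).$$

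If $g'(0)=0$, the right side is positive, while the left side is nonpositive by log-concavity. Thus (6) never vanishes in the interior of the segment. It follows that $F$ is monotone, and one endpoint has $F\le\epsilon$.

*Step 3: Conclusion.* We have found $j\le d$ such that equal allocation of $E'$ to $j$ coordinates has $\epsilon$-quantile at least $q$. With $\lambda$ taken at the minimizer, its log-determinant is at most $(m+1)\log(1+\lambda)\le L+\log(1+E)$. For $x=E'/j$, it follows that

$$J_\epsilon(\omega)\le n\log(1+x\beta_j)-j\log(1+x)+\log(1+E).$$

The derivative of the right side in $x$ has the sign of $n\beta_j-j+(n-j)\beta_jx$, which is nondecreasing. Its maximum over $[0,E/j]$ is therefore attained at an endpoint, and the lemma follows. ∎

### B. The Maximum Coding Rate

**Theorem 1 (Rayleigh fading).** For all $1\le d\le n$, $E=n\rho>0$, and $0<\epsilon\le1/3$,

$$-\log\frac{1+E}{\epsilon}-3\ \le\ nR_d^*-B_d(\epsilon)\ \le\ \log\frac{(1+E)^{5/2}}{\epsilon}+3.$$

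*Proof:* Let $\epsilon_1<\epsilon_2<1/e$ and $m<n$. The logarithm of the $\mathrm{Beta}(m,n-m)$ distribution function is concave. By Markov's inequality, it is at least $\log(2/3)$ at $3m/n$. Its slope between $\beta_m(\epsilon_1)$ and $\beta_m(\epsilon_2)$ is thus at least $\frac n{3m}\log(2e/3)>\frac n{6m}$. By (5),

$$B_d(\epsilon_2)-B_d(\epsilon_1)\le6E\log(\epsilon_2/\epsilon_1).$$

Put $\theta=1/(10(1+E))$. Multiplying or dividing $\epsilon$ by $1+\theta$ changes $B_d$ by at most $0.6$, and $\epsilon(1+\theta)<1/e$.

For the upper bound, apply Lemmas 2 and 3 with $\delta=\epsilon\theta$. Use $1+\sqrt{E/(2\pi)}\le1.08\sqrt{1+E}$ and $0.6+\log10.8<3$.

For the lower bound, apply Lemma 1 with $\delta=\epsilon\theta/(1+\theta)\ge\epsilon/(11(1+E))$, and use $0.6+\log11<3$. If $B_d(\epsilon-\delta)=0$, a single codeword suffices. ∎

*Remark:* The bounds do not depend on $d$. Up to logarithmic terms, they give a noncoherent, finite-blocklength counterpart of the equal-power theorem of [9].

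## V. Rician Fading

In this section, $\rho>0$ and $0<\epsilon<1/2$ are fixed, $n\to\infty$, and $E/n\to\rho$. Unless stated otherwise, $\kappa$ may depend arbitrarily on $n$. Positive constants $c,C$ depend only on $\rho$ and $\epsilon$.

### A. The Extremal Profile

We need three estimates. First, for all profiles satisfying (2) and all $\epsilon'\in[\epsilon/2,1/2]$,

$$t_\omega(\epsilon')\le C,\qquad t_\omega(\epsilon'+1/n)\le t_\omega(\epsilon')+C/n.\tag{7}$$

The first bound follows from Markov's inequality and $\Pr[\|\mathbf Z\|^2<n/2]\le e^{-cn}$. For the second, assume $T_\omega$ is nonconstant and take $q=t_\omega(\epsilon')$. Then $w\le Cn$, so (F2) gives $\Pr[S\le x]\ge\epsilon'+2/n$ for a constant $x$. The events $S\le x$ and $\|\mathbf Z\|^2\ge n/2$ together imply $T_\omega\le q+2x/n$.

Second, $T_{\omega_m}\to1+\rho$ in probability whenever $m\to\infty$. Taking $m=\lfloor\sqrt n\rfloor$ shows that, for $\epsilon_n\to\epsilon$,

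$$\max_{m<n}J_{\epsilon_n}(\omega_m)\ge n\log(1+\rho)-o(n).\tag{8}$$

Third, by (3), the $r$th cumulant of $S_i$ has magnitude at most $r!\,|a_i|^{r-2}\operatorname{Var}S_i$ for $r\ge2$. Hence a sum of such terms with variance $(v^2+o(1))w^2$ and $\max|a_i|=o(w)$ satisfies

$$w^{-1}\sum_i(S_i-\mathbb ES_i)\Rightarrow vN.\tag{9}$$

**Lemma 4.** Let $\epsilon_n\to\epsilon$. Let $\mathcal C$ be the set of profiles with $\sigma_n=1$ that meet both constraints in (2) with equality. For all large $n$,

$$\max_{\omega\in\mathcal C}J_{\epsilon_n}(\omega)\le\max_{m<n}J_{\epsilon_n}(\omega_m)+\log(1+E).$$

*Proof:* Let $\omega$ be a maximizer and put $q=t_\omega(\epsilon_n)$. By (7) and (8), $1<q\le C$ and

$$\sum_i(q-\sigma_i)^+\ge\sum_i\log(q/\sigma_i)\ge cn.$$

So at least $c'n$ of the $a_i$ are below $-c'$, for some $c'>0$. Consequently $w\ge c\sqrt n$, and $f$ has as many derivatives as we need. Since $F=\epsilon_n$, Chebyshev's inequality shows that $\mathbb ES/w$ is bounded.

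*Step 1: No eigenvalue dominates.* We claim that $\max_i|a_i|=o(w)$. Suppose not, and let $\mathcal I=\{i:a_i>w/\log n\}$. Then $|\mathcal I|\le\log^2n$. Along a subsequence, (9) gives

$$\frac1w\sum_{i\notin\mathcal I}(S_i-\mathbb ES_i)\Rightarrow vN,\qquad \frac1w\sum_{i\in\mathcal I}(S_i-\mathbb ES_i)\Rightarrow U,\qquad \frac{\mathbb ES}w\to y,$$

with $0\le v<1$. Fourth moments are bounded, so $U$ has variance $1-v^2>0$.

Let $\mathsf F$ be the distribution function of $vN+U$. It is continuous by (F2), and $\mathsf F(-y)=\epsilon$. The terms indexed by $\mathcal I$ are convex functions of $\mathbf Z$. Applying (F4) to their centered, normalized sum plus $vN$, and passing to the limit, gives $\mathsf F(0)\ge1/2$. In particular, $y>0$.

If $v>0$, then $\mathsf F(x)=\mathbb E\,\Phi((x-U)/v)$. The function $\varphi\circ\Phi^{-1}$ is strictly concave, so Jensen's inequality gives $v\mathsf F'<\varphi(\Phi^{-1}(\mathsf F))$. Thus $(\Phi^{-1}\circ\mathsf F)'<1/v$. Integrating from $-y$ to $0$, we conclude that in both cases

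$$y>vz.\tag{10}$$

We now construct a better profile. At least half of the indices satisfy $\sigma_i+b_i\le2(1+E/n)$, and none of these is in $\mathcal I$. Among those other than $n$, choose a set $\mathcal I'$ of size $r=\lceil\log^3n\rceil$ and one further index $i_0$. Replace the eigenvalues on $\mathcal I\cup\mathcal I'$ by their average, and move the LOS energy of these coordinates to $i_0$. Call the result $\tilde\omega\in\mathcal C$, and define $\tilde S$ with the same $q$. Then $\mathbb E\tilde S=\mathbb ES$.

By the Cauchy–Schwarz inequality, the averaged coordinates have total variance at most $(w\log n+Cr)^2/r=o(w^2)$. The LOS energy that is moved is at most

$$Cr+\frac{\log n}w\sum_{i\in\mathcal I}b_i\sigma_i\le Cr+w\log n=o(w^2).$$

Therefore $(\tilde S-\mathbb ES)/w\Rightarrow vN$. By (10), we can choose $0<\eta<y-vz$. Then

$$\Pr[T_{\tilde\omega}\le q+\eta w/n]=\Pr[\tilde S/w\le\eta\|\mathbf Z\|^2/n]\to\Pr[vN\le\eta-y]<\epsilon.$$

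The term $n\log t$ in $J$ thus increases by at least a constant times $\sqrt n$. The log-determinant increases by only $O(\log^4n)$. This contradicts maximality and proves the claim.

*Step 2: A sign condition.* By (9), $(S-\mathbb ES)/w\Rightarrow N$, so $\mathbb ES/w\to z>0$. Let $A$ be any list of at most three of the $a_i$. By (F3), the concave function $x\mapsto\log[wf_A(\mathbb ES+wx)]$ converges to $\log\varphi$. Its derivative therefore converges locally uniformly, and

$$wf_A'(0)/f_A(0)\to z.$$

This holds for every sequence of lists, hence uniformly in $A$. Log-concavity gives $f_A''\le(f_A')^2/f_A$. Since $q/w\to0$, we obtain, for all large $n$,

$$f_A'(0)>0,\qquad \Delta_A:=f_A'(0)-qf_A''(0)\ge f_A'(0)\Big(1-q\frac{f_A'(0)}{f_A(0)}\Big)>0.\tag{11}$$

*Step 3: Structure of the maximizer.* At fixed $q$, the profile $\omega$ minimizes $F$ among the profiles in $\mathcal C$ with the same determinant, since a smaller $F$ would give a larger quantile. By (3),

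$$\frac{\partial F}{\partial b_i}-\frac{\partial F}{\partial b_n}=(\sigma_i-1)\Delta_{a_i,a_n}.$$

By (11), $b_i=0$ whenever $\sigma_i>1$. After a rotation within the eigenspace of the eigenvalue $1$, we may assume $b_n=E_0$.

Suppose that $\sigma_i>\sigma_j\ge\sigma_k>1$ for three distinct indices. Let $e_1,e_2,e_3$ be the elementary symmetric polynomials of these eigenvalues. They enter (3) through the reciprocal of

$$(1-qs)^3+e_1s(1-qs)^2+e_2s^2(1-qs)+e_3s^3.$$

Hence $\partial F/\partial e_2=-\Delta_{a_i,a_j,a_k}<0$.

Increase $e_2$ by a small $\delta>0$, keeping $e_1$ and $e_3$ fixed. This adds $\delta x$ to the cubic $(x-\sigma_i)(x-\sigma_j)(x-\sigma_k)$. The new cubic is positive at the old local maximum and negative at the old local minimum. Its roots are therefore real, and by continuity they exceed $1$. We have lowered $F$ without changing the trace or the determinant, a contradiction. So at most one eigenvalue lies strictly between $1$ and the largest.

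*Step 4: Flattening.* If there is no such eigenvalue, $\omega$ is flat. Otherwise, it has $m$ eigenvalues $1+\lambda$ and one eigenvalue $1+\lambda'$, with $m+1<n$. Raise $\lambda'$ and lower $\lambda$ at constant energy until they are equal.

Along this path, $\mathbb ES$ is constant, $\max|a_i|=o(w)$, and the variance changes by at most $\lambda^2=o(w^2)$. Thus (11) holds along the path, and $F$ decreases by (6). The endpoint is $\omega_{m+1}$. Its quantile is at least $q$, and its log-determinant exceeds that of $\omega$ by at most $\log(1+E)$. ∎

### B. The Maximum Coding Rate

**Theorem 2 (Rician fading).** Fix $\rho>0$ and $0<\epsilon<1/2$. Uniformly in $\kappa\in[0,\infty]$,

$$nR^*=\max_{1\le m<n}\Big\{n\log t_{\omega_m}(\epsilon)-m\log\Big(1+\frac{E_1}m\Big)\Big\}+O(\log n).\tag{12}$$

*Proof:* By (7) and (8), changing $\epsilon$ by $1/n$ changes the maximum in (12) by $O(1)$. Achievability then follows from Lemma 1 with $\delta=1/n$.

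For the converse, append two output coordinates that the decoder ignores. The first has zero mean and carries the unused scattered energy. The second does not fade and carries the unused LOS energy. All profiles now belong to $\mathcal C$ in dimension $n+2$. Lemmas 2 and 4 give, for some $m\le n+1$,

$$\log M\le J^{(n+2)}_{\epsilon+1/n}(\omega_m)+O(\log n),$$

where superscripts indicate the dimension. By (8), we may assume that this value of $J$ is at least $cn$.

To return to dimension $n$, let $m'=\min\{m,n-1\}$. Delete two coordinates that carry no LOS energy, choosing nonfading ones if $m<n$. Their eigenvalues are at most $s$, where $s=1$ if $m<n$ and $s=1+E_1/m$ otherwise. Under the natural coupling,

$$T^{(n+2)}_{\omega_m}\le\max\big\{T^{(n)}_{\omega_{m'}},s\big\}.$$

In both cases, $J\ge cn$ forces the quantile of the left side to exceed $s$. That quantile is therefore at most the quantile of $T^{(n)}_{\omega_{m'}}$. Since $m\log(1+E_1/m)$ is nondecreasing in $m$, (7) gives

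$$J^{(n+2)}_{\epsilon+1/n}(\omega_m)\le J^{(n)}_{\epsilon+1/n}(\omega_{m'})+O(1).\qquad∎$$

At $\kappa=\infty$, the rate $R^*$ is that of the AWGN channel and obeys (1). Any fixed amount of scattering changes the order of the backoff.

**Corollary 1.** Fix $\rho>0$, $0<\epsilon<1/2$, and $\kappa<\infty$. Put

$$A=\frac{z\rho}{(1+\kappa)(1+\rho)},\qquad D_m=m\log\Big(1+\frac{E_1}m\Big)+\frac{An}{\sqrt m}.$$

Then

$$nR^*=n\log(1+\rho)-\min_mD_m+O\big(n^{1/3}\log^{2/3}n\big).\tag{13}$$

Moreover, $\min_mD_m\sim(3An/2)^{2/3}(\log n)^{1/3}$, and every maximizer in (12) satisfies

$$m\sim m^*:=\Big(\frac{3An}{2\log n}\Big)^{2/3}.$$

*Proof:* For fixed $m$, we have $T_{\omega_m}\Rightarrow1+\rho+\frac\rho{1+\kappa}(G_m/m-1)$. The $\epsilon$-quantile of this limit is below $1+\rho$, because $\Pr[G_m\le m]>1/2$. If instead $m/n$ stays away from zero, the log-determinant is of order $n$. By (8), every maximizer therefore has $m\to\infty$ and $m/n\to0$.

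For any such sequence, take $q=t_{\omega_m}(\epsilon)$. Spread the LOS energy evenly over the $n-m$ nonfading coordinates, which leaves the law of $S$ unchanged. Then $w^2=E_1^2/m+O(n)$, and the centered third absolute moments of the $S_i$ sum to $O(n^3/m^2)$. The Berry–Esseen theorem gives

$$n(1+\rho-q)=\mathbb ES=zE_1/\sqrt m+O(n/m+\sqrt m).$$

Expanding $\log q$, we obtain

$$J_\epsilon(\omega_m)=n\log(1+\rho)-D_m+O(n/m+\sqrt m).\tag{14}$$

The remainder is $o(D_m)$, so a maximizer has $D_m\sim\min D$. Since $\min D=O(n^{2/3}\log^{1/3}n)$, this forces $m=n^{2/3+o(1)}$. Consequently $D_m\sim\frac m3\log n+An/\sqrt m$. The last expression is minimized at $m^*$, with value $m^*\log n$, and near-minimality requires $m\sim m^*$. Substituting in (14) proves (13). ∎

### C. Multiple Receive Antennas

**Corollary 2.** Fix $r\ge1$, $\rho>0$, and $0<\epsilon<1/2$, and let $n=rn'$. Consider $n'$ uses of the quasi-static i.i.d. Rayleigh channel with $r$ receive antennas and $\|\mathsf X\|_F^2\le n'\rho$. With the best number of transmit antennas, the largest log code size is given by (13) with $\kappa=0$ and remainder $O(n^{1/3}\log^{5/3}n)$.

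*Proof:* The converse is Corollary 1. For achievability, use USTM with $m$ antennas, where $rm$ is within $r$ of a minimizer of $D$. The $n'\times r$ output is $\mathbb Y=\Sigma^{1/2}\mathbb Z$, where $\Sigma=I+\mathsf X\mathsf X^H$. Decode by thresholding

$$\tau=\frac{\det(\mathbb Y^H\mathbb Y)}{\det(\mathbb Y^H\Sigma^{-1}\mathbb Y)}.$$

Integrating $\exp(-\operatorname{tr}\mathbb Y^H\Sigma^{-1}\mathbb Y)$ in matrix polar coordinates shows that $\mathbb E\tau^{n'}=(\det\Sigma)^r$ when the column space of $\mathbb Y$ is uniform. A wrong codeword thus has $n'\log\tau-r\log\det\Sigma\ge\gamma$ with probability at most $e^{-\gamma}$.

For the correct codeword, the denominator of $\tau$ is $\det(\mathbb Z^H\mathbb Z)\le(\|\mathbb Z\|_F^2/r)^r$. By Bernstein's inequality, with probability at least $1-1/n$, all eigenvalues of $\mathbb Y^H\mathbb Y/n'$ are within $O(\sqrt{(\log n)/m})$ of $1+\rho$. On this event,

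$$n'\log\tau\ge n\log\frac{\|\mathbb Y\|_F^2}{\|\mathbb Z\|_F^2}-O\Big(\frac{n\log n}m\Big).$$

The ratio on the right has the law of $T_{\omega_{rm}}$ in dimension $n$. The union bound, (7), and (14) complete the proof. ∎

## VI. The Single-Antenna Block-Fading Channel

The channel in [1] is $\mathbf Y_k=H_k\mathbf x_k+\mathbf W_k\in\mathbb C^{n_c}$ for $k=1,\dots,\ell$. The inputs satisfy $\|\mathbf x_k\|^2=n_c\rho$, and the $H_k$ are i.i.d. $\mathcal{CN}(\sqrt{\kappa/(1+\kappa)},1/(1+\kappa))$. Let $M^*(\ell,n_c)$ be its largest code size at average error probability $\epsilon$.

Let $C_F$ and $V_F$ be the mean and the variance of $\log(1+\rho|H_1|^2)$, and put

$$\epsilon_0=\inf_{\ell\ge1}\Pr\Big[\frac1\ell\sum_{k=1}^\ell\log(1+\rho|H_k|^2)\le C_F\Big].$$

By the central limit theorem, $\epsilon_0>0$. For $\kappa=0$, the summands are log-concave, so $\epsilon_0\ge1/e$ by (F2).

**Theorem 3 (Optimal number of branches).** Fix $\rho>0$, $\kappa<\infty$, and $0<\epsilon<1/2$. Uniformly in $\ell$ and $n_c$,

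$$\log M^*(\ell,n_c)=\ell n_cC_F-\frac\ell2\log n_c-zn_c\sqrt{\ell V_F}+O(\ell+n_c).\tag{15}$$

If also $\epsilon<\epsilon_0$, then as $n\to\infty$,

$$\max_{\ell\le n}\log M^*(\ell,\lfloor n/\ell\rfloor)=nC_F-\Big(\frac12+o(1)\Big)\big(3zn\sqrt{V_F}\big)^{2/3}(\log n)^{1/3},$$

and every maximizer satisfies $\ell\sim(3zn\sqrt{V_F}/\log n)^{2/3}$.

*Proof:* Let $\imath_k$ be the i.i.d. per-block information densities for inputs uniform on the power shell. By [1, Ths. 1 and 2], the smallest error probability $P_e(M)$ of a code of size $M$ satisfies, for $\gamma\ge0$,

$$\Pr\Big[\sum_k\imath_k\le\gamma\Big]-\frac{e^\gamma}M\le P_e(M)\le\Pr\Big[\sum_k\imath_k\le\gamma\Big]+Me^{-\gamma}.\tag{16}$$

Consider one block. Let $P=\|\mathbf Y\|^2/n_c$, and let $g$ be the density of $\log P$. The output is isotropic, with density $\Gamma(n_c)\pi^{-n_c}\|\mathbf y\|^{-2n_c}g(\log P)$. Let $\mathbf Z$ be the output centered and whitened given the input. Stirling's formula gives

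$$\imath=n_c\log P+n_c-\|\mathbf Z\|^2-\tfrac12\log n_c-\log g(\log P)+O(1),$$

where the $O(1)$ term is deterministic.

We can write $P=|U|^2+G_{n_c-1}/n_c$, where $U$ is complex Gaussian with bounded mean and with variance bounded above and below. Hence $P$ has density at most $Ce^{-cx}$, uniformly in $n_c$, and $g(x)\le Ce^{-|x|}$. It follows that $\log P$ and $\log g(\log P)$ have uniformly bounded moments of every order.

Next, $P=P_0+\xi$ with $P_0=1+\rho|H|^2$, $\mathbb E[\xi\mid H]=0$, and $\mathbb E|\xi|^p=O(n_c^{-p/2})$ for each $p$. Apply

$$|\log u-(u-1)|\le4(u-1)^2(1+|\log u|)$$

to $u=P/P_0$. By Hölder's inequality, $\log P-\log P_0-\xi/P_0$ is $O(1/n_c)$ in $L^3$. Therefore

$$\imath=n_c\log P_0-\tfrac12\log n_c+\Xi,\qquad \mathbb E\,\Xi=O(1),\qquad \|\Xi\|_{L^3}=O(\sqrt{n_c}).\tag{17}$$

For $n_c$ above a constant, the standard deviation of $\imath$ is $n_c\sqrt{V_F}+O(\sqrt{n_c})$, and its standardized third absolute moment is bounded. If $\ell$ is also above a constant, apply the Berry–Esseen theorem in (16), with $e^\gamma/M$ or $Me^{-\gamma}$ set to $\ell^{-1/2}$. Since $\sqrt{\ell n_c}\le\ell+n_c$, this proves (15). If $\ell$ or $n_c$ is bounded, (15) follows from Fano's bound $\log M^*=O(\ell n_c)$.

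For the second assertion, bounded $\ell$ incurs a backoff from $nC_F$ that is linear in $n$, by (16), (17), and $\epsilon<\epsilon_0$. So does bounded $n_c$, by (16), the law of large numbers, and $\mathbb E\,\imath\le I(\mathbf X;\mathbf Y\mid H)<n_cC_F$. When both diverge, (15) gives the backoff

$$(1+o(1))\Big[\frac\ell2\log\frac n\ell+zn\sqrt{V_F/\ell}\Big].$$

Minimizing it as in Corollary 1 completes the proof. ∎

## VII. Numerical Example and Conclusion

Consider the parameters used in [1], namely $n=168$, $\rho=6$ dB, and $\epsilon=10^{-3}$, with $\kappa=0$. An approximate evaluation of the beta quantiles in (5) gives $B_n(\epsilon)\approx105$ nats, or $0.90$ bit per channel use, at $m\approx21$. Theorem 1 then places $R^*$ between about $0.76$ and $1.13$ bit per channel use, whereas (1) gives about $2.0$. At this packet size, no diversity scheme over Rayleigh fading comes close to the AWGN rate without CSI.

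We have determined, up to logarithmic terms, the best tradeoff between diversity and channel uncertainty over all Gaussian fading channels. The result holds nonasymptotically for Rayleigh fading with $\epsilon\le1/3$, and asymptotically for Rician fading at fixed SNR with $\epsilon<1/2$. The single-antenna block-fading channel has a backoff of the same order for $\epsilon<\epsilon_0$, measured from its smaller ergodic capacity. We have not determined the coefficient of the logarithmic term, nor whether logarithmic accuracy extends to i.i.d. channels with several receive antennas.
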